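# Byzantine-Robust Learning from Secure Cluster Sums: Exact Tolerance and Near-Optimal Cost via Adaptive Reclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered secure aggregation shows the server only sums over at least $m$ clients, and one Byzantine client can spoil the sum of its cluster. Guarantees that need a majority of clean clusters therefore stop at $n/(2m)$ attackers among $n$ clients. We determine how many attackers this architecture can tolerate, and at what cost.

We study the search for an $\epsilon$-stationary point of a smooth non-convex objective. The set of $q$ Byzantine clients is fixed, the server has unrestricted computation but no data, and the expected gradients of honest clients agree up to a small constant times $\epsilon$. Learning is possible if and only if $n\ge 2q+m$. When $2q+m\le(1-\beta)n$ for a constant $\beta>0$ and $qm\le n^{3/2}$, the optimal number of stochastic gradients in high dimension is

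$$
\tilde\Theta\Big((K+\Lambda)\Big(m+\frac{\sigma^2}{\epsilon^2}\Big)+m\Gamma\sqrt K\Big),\qquad 
\Lambda=\frac{\binom{n-q}{m}}{\binom{n-2q}{m}},\quad \Gamma=\frac{\binom nm}{\binom{n-q}{m}} .
$$

Here $K$ is the attack-free iteration complexity, $\sigma^2$ is the gradient variance, and $\tilde\Theta$ hides powers of $\log(K\Lambda)$. A price exponential in $qm/n$ is unavoidable, but it does not multiply $K$. If clusters are drawn without regard to past answers, as in random reclustering, we prove that it does.

## 1 Introduction

Secure aggregation [2] hides individual updates in federated learning by revealing only their sum. Byzantine-robust aggregation [3] works by comparing updates. SHARE, due to Velicheti, Xia and Koyejo [1], reconciles the two: it sums securely within random clusters of size $m$ and applies a robust rule to the cluster averages. It needs one server and no cryptography beyond secure summation.

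The drawback is that one attacker controls a whole cluster. Lemma 2 of [1] accordingly divides the tolerance of the robust rule by $m$, which gives $q<n/(2m)$ for majority-based rules. If a quarter of the clients are Byzantine, even clusters of size two fall outside this guarantee. SHARE reclusters at random to recover some of the lost signal. This leaves open whether the trade-off between $m$ and $q$ is inherent, and how much reclustering can achieve.

The difficulty appears when $qm\gg n$. Almost every cluster is then dirty, so a majority vote among clusters is useless. Attackers may behave well whenever it suits them, so a plausible answer does not clear a cluster. When two clusters disagree, a server without data cannot tell which one lied.

Our starting observation is that the server need not know. It can walk from one cluster to the other, exchanging one member at a time. Somewhere the answer jumps, and the $m+1$ clients involved in that step cannot all be honest. We choose clusters so that every such finding rules out many candidates for the honest set. We also use a bandit algorithm to learn which clusters are likely to contradict a wrong answer.

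**Summary of contributions:** Under the assumptions of Section 3, we prove the following.

- The exact tolerance of clustered secure aggregation is $q\le(n-m)/2$ (Theorem 1).
- Adaptive reclustering gives an aggregation procedure whose expected number of failed epochs is bounded independently of the length of training (Theorem 2).
- If $2q+m\le(1-\beta)n$ and $qm\le n^{3/2}$, the resulting learning algorithm is optimal up to powers of $\log(K\Lambda)$, in every term of its cost (Theorems 3 and 4).
- Every scheme that draws its clusters in advance pays at least a constant times $\Gamma\ge e^{qm/n}$ times the attack-free cost (Theorem 5).

## 2 Related Work

**Robust aggregation of groups.** Robust rules have been applied to group averages for statistical reasons [4, 5] and for privacy [1, 6, 7]. The guarantees for distance-based rules require most groups to be clean. SHARE can also use validation data at the server, and FedGT [8] uses tests of group aggregates to identify malicious clients. We know of no earlier convergence guarantee from plain cluster sums, without server data, when most clusters are dirty. Elimination over time [9] and random checks [10] have been used when individual updates are visible.

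**Privacy through other mechanisms.** Two servers [11], verifiable secret sharing [12, 13] and correlated noise [14] also combine privacy with robustness. These approaches give the server more than plain cluster sums, so our lower bounds do not apply to them.

**Techniques.** We build on the halving algorithm [15] and the analysis of Exp4 [16]. Localizing a fault to a small set of parties is familiar from player elimination in multiparty computation [17]. We also use a metric median [18] and Lepski's rule [19]. The attack-free lower bounds are from [20, 21], and one of our hard instances adapts the hidden-bump idea of [22].

## 3 Problem Formulation

The objective $F:\mathbb R^d\to\mathbb R$ is $L$-smooth and satisfies $F(x_0)-\inf F\le\Delta$. On each request at a point $x$, honest client $i$ draws a fresh, independent stochastic gradient with mean $g_i(x)$ and variance at most $\sigma^2$. Notation is collected in Appendix A.

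- *Privacy threat model:* The server is honest but curious. It may only make queries $(x,U)$, where $U\subseteq[n]$ and $|U|\ge m$. The members of $U$ securely average their stochastic gradients at $x$. The query has **cost** $|U|$. The server holds no data.
- *Robustness threat model:* An unknown set of at most $q$ clients, fixed before training, is Byzantine, where $1\le q<n$. A cluster is **clean** if it contains none of them and **dirty** otherwise. The adversary chooses the answer of every dirty cluster. It knows $F$, the current query and the whole past, but not the server's future coins.

**Assumption 3.1.** For every honest $i$ and every $x$, $\|g_i(x)-\nabla F(x)\|\le 10^{-6}\epsilon$.

This covers identically distributed data, which is all that our lower bounds use.

An algorithm **succeeds with cost $N$** if its total cost never exceeds $N$ and, in every dimension, for every instance and adversary, its output satisfies $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$. Server computation is not restricted. We write

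$$
K=\frac{L\Delta}{\epsilon^2},\qquad B=m+\frac{\sigma^2}{\epsilon^2},
$$

and assume throughout that $K$ exceeds a sufficiently large absolute constant. Without attackers, the optimal cost is $\Theta(KB)$.

The quantities $\Gamma$ and $\Lambda$ are as in the abstract. A uniformly random cluster of size $m$ avoids $q$ given clients with probability $1/\Gamma$. Conditioned on this, it avoids $q$ further clients with probability $1/\Lambda$.

## 4 Methodology

Let $n\ge2q+m$ and $h=n-q$. A **candidate** is a subset of $[n]$ of size $h$. For the analysis we fix a candidate $H^*$ consisting of honest clients. Put

$$
s=\max\{n-2q,\ \lceil h^2/n\rceil-1\},\qquad \tilde\Gamma=\binom hm\Big/\binom sm\le\Lambda,
$$

$$
J=8n^2,\qquad \tau_1=\frac1{8Jm\Lambda},\qquad \tau_2=\frac1{16nm\tilde\Gamma},\qquad M=2112\,n^6\tilde\Gamma .
$$

Any two candidates share at least $n-2q$ clients, and two random candidates share about $s$. The powers of $n$ will be removed by running the method on a small committee (Lemma 10).

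### 4.1 System Components

**Epochs and probes:** An epoch has a target $\mu$ and a known radius $r$ such that the expected update of every honest client lies within $r$ of $\mu$. A **probe** of a cluster at precision $\gamma$ returns, if the cluster is clean, a vector within $\gamma$ of the average of its members' expected updates. Otherwise it returns an arbitrary vector. Appendix B.3 implements probes by repeated queries.

**Surviving candidates:** The server keeps a family $\mathcal V$ of candidates, initially all of them. Let $P$ be the distribution on $\mathcal V$ that maximizes

$$
\Psi(P)=\mathrm{Ent}(P)-n\sum_{i=1}^n \Pr_{H\sim P}[i\in H]^2,
$$

where $\mathrm{Ent}$ is Shannon entropy in nats. The penalty keeps $P$ from neglecting any surviving candidate. The **mass** of a set $W$ of clients is $a(W)=\Pr_{H\sim P}[W\subseteq H]$.

**Paths:** A **leader** is a pair $(H,u)$, where $H$ is a candidate and $u$ is an ordering of $H$. Its cluster consists of the first $m$ entries of $u$. A **tuple** is a sequence $v=(v_1,\dots,v_m)$ of distinct clients.

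Given a tuple $v$ from $H$, let $C_k$ consist of $v_1,\dots,v_k$ and the first $m-k$ entries of $u$ outside $\{v_1,\dots,v_k\}$. The **path** $(u,v)$ is $C_0,\dots,C_m$. It leads from the leader's cluster to the cluster $\{v_1,\dots,v_m\}$.

For $1\le k\le m$, define the **window** $W_k$ like $C_k$, but with $m+1-k$ entries of $u$. Then $|W_k|=m+1$ and $C_{k-1}\cup C_k\subseteq W_k\subseteq H$. A path is **$\tau$-heavy** if all its windows have mass at least $\tau$.

**Disputes:** Consider a path, or two paths joined at their common end. Suppose its two end clusters were probed at precision $r$ and gave answers more than $10r$ apart. The server probes the interior clusters at precision $r/m$. It finds a step whose two answers differ by more than $2r/m$ plus the sum of their two precisions. It deletes from $\mathcal V$ all candidates containing the window of that step, and recomputes $P$.

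**Panel:** A leader $(H,u)$ **serves** a candidate $H'$ if $|H\cap H'|\ge s$ and the path $(u,v)$ is $\tau_2$-heavy for at least half of the tuples $v$ from $H\cap H'$. A **panel** consists of leaders $(H_j,u_j)$ for $j\in[J]$ and tuples $v^j$ from $H_1\cap H_j$ for $j\ge2$, such that:

1. the paths $(u_1,v^j)$ and $(u_j,v^j)$ are $\tau_1$-heavy for all $j\ge2$;
2. every candidate in $\mathcal V$ is served by some leader.

A panel always exists (Lemma 9). The server chooses a new one whenever $\mathcal V$ changes.

**Audit:** A unanimous panel may still be lying, so one more cluster checks it. Each candidate $H'$ has a weight $w(H')$, initially $1$. For a given leader $(H,u)$, let $\nu$ be the uniform distribution on tuples from $H$. Let $\xi_{H'}$ be uniform on tuples from $H\cap H'$ if $|H\cap H'|\ge s$, and let $\xi_{H'}=\nu$ otherwise. The auditing tuple is drawn from

$$
p=\frac12\,\nu+\frac12\,\frac{\sum_{H'}w(H')\,\xi_{H'}}{\sum_{H'}w(H')} .
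$$

> **Algorithm 1: One epoch of adaptive reclustering, with radius $r$**
>
> The family $\mathcal V$, the panel and the weights persist across epochs.
>
> 1. Probe the clusters of the $J$ leaders at precision $r$, obtaining $y_1,\dots,y_J$.
> 2. If $\|y_j-y_1\|>10r$ for some $j$, run a dispute on the joined paths $(u_1,v^j)$ and $(u_j,v^j)$, and return to step 1.
> 3. Output $y_1$.
> 4. Draw $j\in[J]$ uniformly, and draw $v\sim p$ for leader $j$. Probe the cluster $v$ at precision $r$, obtaining $y$.
> 5. If the path $(u_j,v)$ is $\tau_2$-heavy and $\|y-y_j\|>10r$, multiply every weight $w(H')$ by $1+\xi_{H'}(v)/(2\tilde\Gamma p(v))$ and run a dispute on that path.

### 4.2 Training

For a list of vectors, let $\mathrm{Maj}$ return the entry around which the smallest ball contains more than half of the list. Then:

$$
\text{if more than half of the entries are within }\gamma\text{ of }\mu,\text{ then }\mathrm{Maj}\text{ is within }3\gamma\text{ of }\mu. \tag{1}
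$$

Indeed, the chosen ball has radius at most $2\gamma$ and contains one of those entries.

A large error in a gradient does more harm than a small one, but it takes fewer samples to notice. We therefore estimate each gradient at several scales and repeat the coarse scales more often.

> **Algorithm 2: Training**
>
> Set $\alpha=\epsilon/100$, $T=\lceil L\Delta/\alpha^2\rceil$, $R_k=2^k\alpha/150$ and $\rho_k=\lceil2^kM/T\rceil$. Let $k^*$ be the first index with $R_{k^*}\ge\sqrt{12L\Delta}$.
>
> For $t=0,\dots,T-1$:
>
> 1. For $k=0,\dots,k^*$, run $\rho_k$ epochs of Algorithm 1 on the gradients at $x_t$, with radius $R_k/66$. Let $\hat g_k$ be $\mathrm{Maj}$ of their outputs.
> 2. Let $\hat g=\hat g_k$ for the least $k$ such that $\|\hat g_k-\hat g_i\|\le2R_i$ for all $k<i\le k^*$.
> 3. Set $x_{t+1}=x_t-(\alpha/L)\,\hat g/\|\hat g\|$, with no move if $\hat g=0$.
>
> Return $x_t$ for a uniformly random $t<T$.

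## 5 Theory

All results use the model of Section 3. Proofs are in Appendix B.

### 5.1 Exact Tolerance

**Theorem 1.** Under Assumption 3.1, some algorithm succeeds with finite cost if and only if $n\ge2q+m$.

For $m=1$ this is the usual honest majority. The positive direction rests on the next theorem, which does not depend on the optimizer.

**Theorem 2.** Let $n\ge2q+m$. Run Algorithm 1 for any number of epochs, whose targets, radii and honest expected updates may depend on the past.

1. The expected number of epochs whose output is more than $22r$ from the target is at most $M$.
2. Each epoch uses $J+1$ probes at precision $r$. The whole run uses $O(n^7\Lambda)$ further probes, each at precision $r$ or $r/m$.

### 5.2 Convergence Analysis

**Theorem 3 (upper bound).** Suppose Assumption 3.1 holds, $2q+m\le(1-\beta)n$ and $qm\le n^{3/2}$. Algorithm 2, run on the committee of Lemma 10, succeeds with cost

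$$
O_\beta\Big(\big[(K+\Lambda)B+m\Gamma\sqrt K\big]\log^{O(1)}(K\Lambda)\Big).
$$

**Theorem 4 (lower bound).** Let $n\ge 2q+m$. Every algorithm that succeeds with cost $N$, even if only on identically distributed data, has

$$
N=\Omega\big((K+\Lambda)B+m\Gamma\sqrt K\big).
$$

Call an algorithm **oblivious** if its sequence of clusters is drawn before training. Its query points and its aggregation rule may still depend on all past answers. Random reclustering is oblivious.

**Theorem 5 (oblivious reclustering).** Let $n\ge2q+m$. Every oblivious algorithm that succeeds with cost $N$ has $N=\Omega\big(\Gamma(K+\Lambda)B\big)$.

*Remark.* If $\sigma^2/\epsilon^2\ge m\sqrt K$, Theorems 3 and 4 give cost $\tilde\Theta((K+\Lambda)B)$, so the attackers cost the equivalent of $\Lambda$ extra gradient steps. If $K\ge\Lambda^2$, the cost is $\tilde\Theta(KB)$ at any noise level, while oblivious reclustering needs $\Omega(\Gamma KB)$.

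*Remark.* Since $\ln\Lambda\ge qm/n$, the condition $qm\le n^{3/2}$ holds whenever $\Lambda\le e^{\sqrt n}$. For $m\le\sqrt n$ and $q=\varphi n$, under the slack condition of Theorem 3,

$$
\Lambda\asymp\Big(\frac{1-\varphi}{1-2\varphi}\Big)^m,\qquad \Gamma\asymp(1-\varphi)^{-m}.
$$

For example, $\varphi=1/4$ gives $\Lambda\asymp(3/2)^m$, $\Gamma\asymp(4/3)^m$ and $\Gamma\Lambda\asymp2^m$.

### 5.3 Privacy

**Curious server:** Every stochastic gradient enters exactly one secure sum, over at least $m$ clients. The server therefore never obtains several linear equations in the same update, which is the risk of reclustering noted in [1]. This is the per-round protection of secure aggregation, and we claim no more. Sums over neighboring clusters carry noisy information about differences between clients' expected gradients, a kind of multi-round leakage studied in [23].

## 6 Discussion and Conclusion

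For nearly homogeneous data, clusters of size $m$ lower the number of tolerable attackers by about $m/2$. They do not divide it by $m$. The real price of large clusters is a cost exponential in $qm/n$, which adaptive reclustering amortizes over training and random reclustering cannot.

Our results concern oracle complexity. The hidden factors are large, and the server stores $\exp(\log^{O(1)}(2\Lambda))$ weights. We count gradients and do not optimize the number of parallel rounds. Assumption 3.1 is a uniform bound, which is stronger than the mean-square dissimilarity bound used in [1, 5]. Finding an efficient implementation, and the optimal cost under mean-square heterogeneity, are natural next problems.

## References

[1] R. K. Velicheti, D. Xia, O. Koyejo. Secure Byzantine-robust distributed learning via clustering. arXiv:2110.02940, 2021.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

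[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[4] Y. Chen, L. Su, J. Xu. Distributed statistical machine learning in adversarial settings: Byzantine gradient descent. POMACS, 2017.

[5] S. P. Karimireddy, L. He, M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.

[6] B. Zhu et al. Byzantine-robust federated learning with optimal statistical rates and privacy guarantees. arXiv:2205.11765, 2022.

[7] A. Nath, H. Kasyap. CQSA: Byzantine-robust clustered quantum secure aggregation in federated learning. arXiv:2602.22269, 2026.

[8] M. Xhemrishi, J. Östman, A. Wachter-Zeh, A. Graell i Amat. FedGT: Identification of malicious clients in federated learning with secure aggregation. arXiv:2305.05506, 2023.

[9] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

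[10] E. Gorbunov, A. Borzunov, M. Diskin, M. Ryabinin. Secure distributed training at scale. ICML, 2022.

[11] L. He, S. P. Karimireddy, M. Jaggi. Secure Byzantine-robust machine learning. arXiv:2006.04747, 2020.

[12] J. So, B. Güler, A. S. Avestimehr. Byzantine-resilient secure federated learning. arXiv:2007.11115, 2020.

[13] T. Jahani-Nezhad, M. A. Maddah-Ali, G. Caire. ByzSecAgg: A Byzantine-resistant secure aggregation scheme for federated learning based on coded computing and vector commitment. arXiv:2302.09913, 2023.

[14] Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025.

[15] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[17] M. Hirt, U. Maurer, B. Przydatek. Efficient secure multi-party computation. ASIACRYPT, 2000.

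[18] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[19] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl., 1991.

[20] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[21] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[22] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[23] J. So, R. E. Ali, B. Güler, J. Jiao, A. S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. AAAI, 2023.

# Appendix

## A Notations

| Notation | Description | Notation | Description |
|---|---|---|---|
| $n,\ q,\ h$ | Clients, attackers, $n-q$ | $m$ | Minimum cluster size |
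| $K$ | $L\Delta/\epsilon^2$ | $B$ | $m+\sigma^2/\epsilon^2$ |
| $\Lambda$ | $\binom hm/\binom{n-2q}m$ | $\Gamma$ | $\binom nm/\binom hm$ |
| $s$ | Overlap threshold | $\tilde\Gamma$ | $\binom hm/\binom sm$ |
| $H^*$ | An honest candidate | $\mathcal V,\ P$ | Survivors and their distribution |
| $a(W)$ | $\Pr_{H\sim P}[W\subseteq H]$ | $M$ | Bound on expected failed epochs |

## B Proofs

### B.1 Disputes and panels

**Lemma 6.** Every dispute finds a step of the required kind, and no dispute deletes $H^*$.

*Proof.* A dispute has at most $2m$ steps and at most $2m-1$ interior clusters. The allowances of its steps therefore sum to at most

$$
2m\cdot\frac{2r}m+2r+2(2m-1)\frac rm\le10r .
$$

The end answers are more than $10r$ apart, so some step exceeds its allowance.

If the window of a step lies in $H^*$, its two clusters are clean and differ by at most one exchange. Their expected averages are then within $2r/m$ of each other, so that step does not exceed its allowance. ∎

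**Lemma 7.**

1. For every $H'\in\mathcal V$, $\ \Pr_{H\sim P}[\,|H\cap H'|\ge s\,]\ge1/(2n)$.
2. The masses of all deleted windows, each measured just before its deletion, sum to at most $2n^2$.

*Proof.* Write $\pi_i=\Pr_{H\sim P}[i\in H]$. The function $\Psi$ is strictly concave. Its maximizer has full support on $\mathcal V$, because entropy has infinite slope at zero. First-order optimality gives a constant $c$ with

$$
-\ln P(H)=c+2n\sum_{i\in H}\pi_i\qquad(H\in\mathcal V). \tag{2}
$$

Averaging under $P$ shows that $c=\mathrm{Ent}(P)-2n\|\pi\|^2$.

For part 1, use $\mathrm{Ent}(P)\le n$, $-\ln P(H')\ge0$ and $\sum_i\pi_i=h$. Equation (2) gives

$$
\mathbb E_{H\sim P}|H\cap H'|=\sum_{i\in H'}\pi_i\ge\|\pi\|^2-\frac12\ge\frac{h^2}n-\frac12 .
$$

The variable $|H\cap H'|-(h^2/n-1)$ is at most $n$ and has mean at least $1/2$. So it is nonnegative with probability at least $1/(2n)$. The overlap is an integer and is always at least $n-2q$, so on this event it is at least $s$.

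For part 2, let $P'$ be any distribution on $\mathcal V$, with marginals $\pi'$. By (2),

$$
\mathrm{Ent}(P')=-\mathrm{KL}(P'\|P)+c+2n\langle\pi,\pi'\rangle .
$$

Hence

$$
\Psi(P)-\Psi(P')=\mathrm{KL}(P'\|P)+n\|\pi-\pi'\|^2 .
$$

If $P'$ vanishes on a family of $P$-probability $a$, then $\mathrm{KL}(P'\|P)\ge-\ln(1-a)\ge a$. Thus deleting a window of mass $a$ lowers $\max\Psi$ by at least $a$. By Lemma 6 the family $\mathcal V$ stays nonempty, so $\max\Psi$ stays in $[-n^2,n]$. ∎

The next lemma is the source of both exponents. It holds for every candidate $H'$, however unlikely $H'$ is under $P$.

**Lemma 8.** Fix a candidate $H'$ and an integer $z$ with $m\le z\le h^2/n$. Draw $H\sim P$. Then independently draw a uniform ordering $u$ of $H$ and a uniform tuple $v$ from $H\cap H'$. For every $\tau>0$,

$$
\Pr\big[\,|H\cap H'|\ge z\text{ and }(u,v)\text{ is not }\tau\text{-heavy}\,\big]\le2m\tau\binom hm\Big/\binom zm .
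$$

*Proof.* Fix $k\in[m]$, and let $X=\{v_1,\dots,v_k\}$ and $Y=W_k\setminus X$. Given $H$, the set $X$ is a uniform $k$-subset of $H\cap H'$. Given $H$ and $X$, the set $Y$ is a uniform $(m+1-k)$-subset of $H\setminus X$. So a particular pair $(X,Y)$ occurs together with $|H\cap H'|\ge z$ with probability at most

$$
\frac{a(X\cup Y)}{\binom zk\binom{h-k}{m+1-k}} .
$$

Since $X\subseteq H'$, there are at most $\binom hk\binom{n-k}{m+1-k}$ possible pairs. Summing over those of mass below $\tau$ gives

$$
\Pr\big[\,|H\cap H'|\ge z,\ a(W_k)<\tau\,\big]\le\tau\prod_{i=0}^{k-1}\frac{h-i}{z-i}\ \prod_{i=k}^{m}\frac{n-i}{h-i}.
$$

We have the identity

$$
(h-i)^2-(n-i)\Big(\frac{h^2}n-i\Big)=\frac{iq^2}n. \tag{3}
$$

Together with $z\le h^2/n$, it shows that $\frac{n-i}{h-i}\le\frac{h-i}{z-i}$ for $i<m$. The factor with $i=m$ is $1+q/(h-m)\le2$. The probability is therefore at most $2\tau\binom hm/\binom zm$. A union bound over $k$ completes the proof. ∎

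Both $z=n-2q$ and $z=s$ satisfy the hypothesis. They give the bounds $2m\tau\Lambda$ and $2m\tau\tilde\Gamma$.

**Lemma 9.** A panel exists for every nonempty $\mathcal V$.

*Proof.* Draw $H_1,\dots,H_J\sim P$ independently, with uniform orderings $u_j$ and uniform tuples $v^j$ from $H_1\cap H_j$.

For each of the $2(J-1)$ connecting paths, condition on the other leader's candidate and apply Lemma 8 with $z=n-2q$. The first panel condition fails with probability at most $2(J-1)\cdot2m\tau_1\Lambda<1/2$.

Now fix $H'\in\mathcal V$. By Lemma 7, a random leader overlaps $H'$ in at least $s$ clients with probability at least $1/(2n)$. By Lemma 8 with $z=s$ and Markov's inequality, it has such an overlap and yet fails to serve $H'$ with probability at most $4m\tau_2\tilde\Gamma=1/(4n)$. Thus each leader serves $H'$ independently with probability at least $1/(4n)$.

The second panel condition therefore fails with probability at most $2^ne^{-J/(4n)}=2^ne^{-2n}<1/2$. Some outcome satisfies both conditions. ∎

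### B.2 Proof of Theorem 2

Each dispute in step 2 deletes a window of mass at least $\tau_1$. By Lemma 7 there are at most $2n^2/\tau_1\le128n^5\Lambda$ such disputes. Likewise, the number $Z$ of disputes in step 5 satisfies

$$
Z\le2n^2/\tau_2\le32n^4\tilde\Gamma .
$$

Each dispute causes at most $J+2m$ further probes. This proves part 2.

For part 1, let $I_t$ indicate that the condition of step 5 holds in epoch $t$. Define

$$
G_t=I_t\,\frac{\xi_{H^*}(v)}{p(v)} .
$$

We bound $\sum_tG_t$ from above on every run, and then from below in expectation.

*Upper bound.* Since $\xi_{H^*}\le\tilde\Gamma\nu\le2\tilde\Gamma p$, we have $G_t/(2\tilde\Gamma)\le1$. Using $\ln(1+x)\ge x/2$ on $[0,1]$, the final weight of $H^*$ satisfies

$$
\ln w(H^*)\ge\frac1{4\tilde\Gamma}\sum_tG_t .
$$

By the definition of $p$, the $w$-weighted average of $\xi_{H'}(v)$ is at most $2p(v)$. So each update multiplies the total weight by at most $1+1/\tilde\Gamma$. The total weight starts below $2^n$, which gives $\ln w(H^*)\le n+Z/\tilde\Gamma$. Therefore

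$$
\sum_tG_t\le4n\tilde\Gamma+4Z\le132\,n^4\tilde\Gamma . \tag{4}
$$

*Lower bound.* Condition on everything up to step 3 of epoch $t$, and suppose the epoch fails, that is, $\|y_1-\mu\|>22r$. The panel passed step 2, so $\|y_j-\mu\|>12r$ for every $j$.

Since $H^*\in\mathcal V$, some leader serves $H^*$. Step 4 selects it with probability $1/J$. For this leader, every tuple in the support of $\xi_{H^*}$ is clean. Its answer is within $2r$ of $\mu$, and hence more than $10r$ from $y_j$. At least half of these tuples give $\tau_2$-heavy paths, and each such tuple forces $I_t=1$. Thus the conditional expectation of $G_t$ is at least

$$
\frac1J\sum_{v:\ (u_j,v)\ \tau_2\text{-heavy}}p(v)\,\frac{\xi_{H^*}(v)}{p(v)}\ \ge\ \frac1{2J}.
$$

By (4), the expected number of failed epochs is at most $2J\cdot132n^4\tilde\Gamma=M$. ∎

### B.3 Analysis of Algorithm 2

We first assume that all probes meet their specification. Assumption 3.1 makes every epoch valid with target $\nabla F(x_t)$, because $10^{-6}\epsilon\le R_0/66$.

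**Gradient errors.** Call scale $k$ wrong at step $t$ if $\|\hat g_k-\nabla F(x_t)\|>R_k$. By (1), this requires at least $\rho_k/2$ failed epochs. Let

$$
V=\sqrt{12L\Delta},\qquad e_t=\min\{\|\hat g-\nabla F(x_t)\|,\ V\}.
$$

If no scale $i\ge k$ is wrong, then $k$ passes the test in step 2. The selected scale is then at most $k$, so $\|\hat g-\hat g_k\|\le2R_k$ and $e_t\le3R_k$. If scale $k^*$ is wrong, we still have $e_t\le V\le R_{k^*}$. Considering the largest wrong scale gives

$$
e_t\le3R_0+\sum_k6R_k\,\mathbf 1[\text{scale }k\text{ is wrong at step }t].
$$

Let $N_k$ be the total number of failed epochs at scale $k$. Theorem 2 gives $\sum_k\mathbb EN_k\le M$, and by construction $2^k/\rho_k\le T/M$. Hence

$$
\mathbb E\sum_te_t\le3R_0T+12R_0\sum_k\frac{2^k}{\rho_k}\mathbb EN_k\le15R_0T=\frac{\alpha T}{10}.
$$

So $\sum_te_t\le\alpha T$ with probability at least $0.9$. We work on this event.

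**Descent.** Write $\nabla_t=\nabla F(x_t)$ and $\eta=\alpha/L$. The inner product of $\nabla_t$ with $\hat g/\|\hat g\|$ (read as $0$ if $\hat g=0$) is at least $\|\nabla_t\|-2\|\hat g-\nabla_t\|$. It is also at least $-\|\nabla_t\|$. Whenever $\|\nabla_t\|\le V$, smoothness therefore gives

$$
F(x_{t+1})\le F(x_t)-\eta\|\nabla_t\|+2\eta e_t+\eta\alpha/2 . \tag{5}
$$

We have $\Delta\le\eta\alpha T\le2\Delta$. If (5) holds at all steps before $t$, then

$$
F(x_t)-\inf F\le\Delta+\tfrac52\eta\alpha T\le6\Delta .
$$

This implies $\|\nabla_t\|^2\le2L\cdot6\Delta=V^2$. By induction, (5) holds at every step. Summing it gives

$$
\frac1T\sum_t\|\nabla_t\|\le\frac\Delta{\eta T}+\frac52\alpha\le0.035\,\epsilon .
$$

By Markov's inequality, the returned point is $\epsilon$-stationary with overall probability at least $0.86$.

**Implementing probes.** Let $m\le|U|\le2m$. If $U$ is clean, the average of $1+\lceil36\sigma^2/(m\gamma^2)\rceil$ queries is within $\gamma/3$ of its mean with probability at least $3/4$. Apply $\mathrm{Maj}$ to $O(\log(1/\zeta))$ such averages. By (1) and Hoeffding's inequality, this is a probe at precision $\gamma$ with failure probability at most $\zeta$. Its cost is $O((m+\sigma^2/\gamma^2)\log(1/\zeta))$.

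Scale $k$ uses at most $T+2^kM$ epochs, where $T=O(K)$ and $2^{k^*}=O(\sqrt K)$. Theorem 2 therefore bounds the number of probes by a deterministic $Q=(nK\Lambda)^{O(1)}$. Take $\zeta=1/(100Q)$. Compare the real run with an ideal run in which each failed probe of a clean cluster is replaced by the true mean. The two runs agree with probability at least $0.99$, so the real run succeeds with probability at least $0.85$.

**Cost.** Up to a factor $n^{O(1)}\log Q$, the ideal run costs

$$
\sum_{k=0}^{k^*}(K+2^k\tilde\Gamma)\Big(m+\frac{\sigma^2}{4^k\epsilon^2}\Big)+\Lambda B .
$$

Since $\tilde\Gamma\le\Lambda$, the total is at most

$$
\big(n\log(K\Lambda)\big)^{O(1)}\,\big[(K+\Lambda)B+m\tilde\Gamma\sqrt K\big]. \tag{6}
$$

The real run is stopped if it would exceed this budget or if $\mathcal V$ becomes empty. Neither happens in the ideal run. This proves the sufficiency part of Theorem 1.

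### B.4 Proof of Theorem 3

**Lemma 10 (committee).** Suppose $2q+m\le(1-\beta)n$ and $qm\le n^{3/2}$, and let $\ell=2+\ln\Lambda$. The server can choose $n'=O_\beta(\ell^4)$ disjoint blocks of clients, all of one size $b$, and integers $q',m'\ge1$ such that:

1. $m\le bm'\le2m$ and $n'\ge2q'+m'$;
2. with probability at least $0.99$, at most $q'$ blocks contain a Byzantine client;
3. the parameters of $(n',q',m')$ satisfy $\Lambda'=O(\Lambda)$ and $\tilde\Gamma'=O_\beta(\Gamma)$.

*Proof.* We use the product formulas

$$
\Lambda=\prod_{i=0}^{m-1}\frac{n-q-i}{n-2q-i},\qquad\Gamma=\prod_{i=0}^{m-1}\frac{n-i}{n-q-i}.
$$

With $S=\sum_{i=0}^{m-1}q/(n-i)$, they give $qm/n\le S\le\ln\Gamma\le\ln\Lambda=\ell-2$. Let $\kappa=\lceil20\ell^2/\beta\rceil$.

*Step 1: form blocks.* If $m<2\kappa$, take $b=1$ and $(n_1,m_1)=(n,m)$. Otherwise take $b=\lfloor m/\kappa\rfloor$, form $n_1=\lfloor n/b\rfloor$ blocks, and set $m_1=\lceil m/b\rceil\in[\kappa,2\kappa]$. In both cases $m\le bm_1\le2m$, and at most $q$ blocks contain an attacker. Let $\Lambda_1$ and $\Gamma_1$ be the parameters of $(n_1,q,m_1)$.

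In the second case, $b\le n/\kappa$ and $qb\le n\ell/\kappa$. For $0\le j<m_1$ we have $n-jb\ge\beta n$, so

$$
b(n_1-2q-j)\ge n-jb-\frac{3n\ell}\kappa\ge\frac{n-jb}{1+1/\ell}.
$$

It follows that

$$
\ln\Gamma_1\le\ln\Lambda_1\le\Big(1+\frac1\ell\Big)\sum_{j=0}^{m_1-1}\frac{qb}{n-jb}\le\Big(1+\frac1\ell\Big)(S+1)\le\ln\Gamma+2 .
$$

Here each summand except the last is at most the sum of the corresponding $b$ terms of $S$, and the last is at most $qb/(\beta n)\le1$. Also,

$$
b(n_1-2q-m_1)\ge n-m-4n\ell/\kappa\ge\beta n/2 .
$$

Thus in both cases $m_1\le2\kappa$, $\ 2q+m_1\le(1-\beta/2)n_1$, $\ \Lambda_1\le e^2\Lambda$ and $\Gamma_1\le e^2\Gamma$.

*Step 2: sample blocks.* Set $m'=m_1$, $D=\lceil100\kappa/\beta\rceil$ and $\varphi=q/n_1$. If $n_1\le D^2$, keep all blocks and set $q'=q$. Otherwise sample $n'=D^2$ blocks without replacement and set $q'=\lceil\varphi n'\rceil+2D$. By Hoeffding's inequality for sampling without replacement, property 2 fails with probability at most $e^{-8}$.

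In the sampled case, $q'\ge\varphi n'$, and for $0\le i\le m'$,

$$
\frac{2q'+i}{n'}\le2\varphi+\frac7D,\qquad\frac{q'+i}{n'}\le\varphi+\frac7D,\qquad\frac7D\le\frac{0.14\,(1-2\varphi)}\kappa .
$$

Each factor of $\Lambda'$ is therefore at most $(1+1/\kappa)\frac{1-\varphi}{1-2\varphi}$, while each factor of $\Lambda_1$ is at least $\frac{1-\varphi}{1-2\varphi}$. Similarly, each factor of $\Gamma'$ is at most $(1+1/\kappa)/(1-\varphi)$, while each factor of $\Gamma_1$ is at least $1/(1-\varphi)$. There are at most $2\kappa$ factors. So in all cases

$$
\Lambda'\le e^4\Lambda,\qquad\Gamma'\le e^4\Gamma,\qquad2q'+m'\le(1-\beta/4)n',\qquad n'\le D^2 .
$$

*Step 3: compare $\tilde\Gamma'$ with $\Gamma'$.* We have $s'\ge h'^2/n'-1$ and $s'-i\ge\beta n'/4$ for $i<m'$. By (3), the ratio of the $i$-th factors of $\tilde\Gamma'$ and $\Gamma'$ is

$$
\frac{(h'-i)^2}{(s'-i)(n'-i)}\le1+\frac{n'+m'q'^2/n'}{(\beta n'/4)^2}.
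$$

Hence

$$
\ln(\tilde\Gamma'/\Gamma')\le16\beta^{-2}\big(1+q'^2m'^2/n'^3\big).
$$

If neither step changed the instance, then $q'^2m'^2/n'^3\le1$ by hypothesis. Otherwise $n'\ge\kappa\ge\ell^2$ and $q'm'/n'\le\ln\Gamma'\le2\ell$, so $q'^2m'^2/n'^3\le4$. ∎

To prove Theorem 3, run Algorithm 2 with parameters $(n',q',m')$, treating each block as one client whose update is the average over its members. Honest blocks satisfy Assumption 3.1. Each queried cluster contains between $m$ and $2m$ actual clients, so the probe costs of Appendix B.3 still apply.

Bound (6) thus holds with $n',\Lambda',\tilde\Gamma'$ in place of $n,\Lambda,\tilde\Gamma$, and with the original $m$ and $B$. By Lemma 10, this is the claimed cost. The success probability is at least $0.84$. ∎

### B.5 Lower bounds

All honest clients have the same distribution in this section. We use one known result: Theorem 2 of [20] for $\sigma=0$, and Theorem 3 of [21] in the constant-probability form that its proof establishes.

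**Fact 11.** There is an absolute constant $c>0$ with the following property. Let $\sigma\ge0$ and let $K$ exceed an absolute constant. In sufficiently high dimension there is a distribution over $L$-smooth objectives with initial gap at most $\Delta$, equipped with unbiased gradient oracles of variance at most $\sigma^2$, on which every randomized algorithm making at most $cK(1+\sigma^2/\epsilon^2)$ oracle calls finds an $\epsilon$-stationary point with probability at most $1/2$.

It suffices to prove each term of Theorems 4 and 5 separately.

**The terms $KB$ and $\Gamma KB$.** With no attackers, an algorithm of cost $N$ can be simulated with $N$ oracle calls. If the oracle is noiseless, $N/m$ calls suffice. Fact 11 gives $N\ge cK\sigma^2/\epsilon^2$ and $N\ge cmK$, so $N=\Omega(KB)$.

For an oblivious algorithm, choose the $q$ attackers uniformly and let every dirty cluster answer $0$. The clusters are independent of this choice, so each is clean with probability at most $1/\Gamma$. The simulation now makes at most $N/\Gamma$ calls in expectation, or $N/(m\Gamma)$ in the noiseless case. Stopping it at ten times this number leaves success probability at least $2/3-1/10>1/2$. Fact 11 gives $N=\Omega(\Gamma KB)$.

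**The threshold, and the terms $\Lambda B$ and $\Gamma\Lambda B$.** In dimension one, with $x_0=0$, let

$$
F_\pm(x)=\frac L2\Big(x\mp\frac{2\epsilon}L\Big)^2,
$$

with gradient noise $\mathcal N(0,\sigma^2)$. The initial gap is $2\epsilon^2/L\le\Delta$. The two derivatives differ by $4\epsilon$ everywhere, so no point is $\epsilon$-stationary for both.

Take disjoint sets $A_-$ and $A_+$ of at most $q$ clients each. In world $\pm$, the objective is $F_\pm$ and the Byzantine set is $A_\pm$. In both worlds, clusters answer as follows.

- A cluster that meets $A_-$ answers as a clean cluster would under $F_+$.
- A cluster that meets $A_+$ but not $A_-$ answers as a clean cluster would under $F_-$.
- A cluster that meets neither answers according to the true objective. Call it **revealing**.

In each world every clean cluster answers correctly, so both adversaries are legal. The worlds differ only on revealing clusters. A successful algorithm must induce transcript laws at total variation distance at least $1/3$. Hence, in world $-$,

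$$
\Pr[\text{some revealing cluster is queried}]\ge\frac13. \tag{7}
$$

For $\sigma>0$, a revealing query $U$ contributes $8|U|\epsilon^2/\sigma^2$ to the Kullback–Leibler divergence. The chain rule and Pinsker's inequality give, again in world $-$,

$$
\frac{8\epsilon^2}{\sigma^2}\,\mathbb E[\text{total cost of revealing queries}]\ge\frac29 . \tag{8}
$$

If $n<2q+m$, choose $A_\pm$ so that fewer than $m$ clients lie outside their union. No cluster is revealing, which contradicts (7). This completes the proof of Theorem 1.

Otherwise fix $A_-$ of size $q$, and let $A_+$ be a uniform $q$-subset of its complement. The law of world $-$ does not depend on $A_+$, and any given cluster is revealing with probability at most $1/\Lambda$. Averaging (7) and (8) over $A_+$ gives

$$
N\ge\frac{m\Lambda}3,\qquad N\ge\frac{\Lambda\sigma^2}{36\epsilon^2}.
$$

So $N=\Omega(\Lambda B)$.

For an oblivious algorithm, the clusters are also independent of $A_-$. Choosing $A_-$ uniformly as well makes each cluster revealing with probability at most $\binom{n-2q}m/\binom nm=1/(\Gamma\Lambda)$. The same averaging gives $N=\Omega(\Gamma\Lambda B)$. This completes the proof of Theorem 5.

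**The term $m\Gamma\sqrt K$.** Work in dimension one without noise. Let $\omega=\sqrt{\Delta/L}$ and $\lambda=\Delta/(2\epsilon)$. Draw $\theta$ uniformly from $[0,\lambda)$ and define

$$
F'(x)=-2\epsilon+L\sum_{k\in\mathbb Z}\big(\omega-|x-\theta-k\lambda|\big)_+ .
$$

The bumps cover a fraction $2\omega/\lambda=4/\sqrt K<1$ of the line. They are disjoint, so $F$ is $L$-smooth. Each bump has integral $L\omega^2=2\epsilon\lambda$, so $F$ has period $\lambda$. Since $F'\ge-2\epsilon$, the initial gap is at most $2\epsilon\lambda=\Delta$. Every $\epsilon$-stationary point lies in a bump.

Choose the $q$ attackers uniformly and independently of $\theta$, and let every dirty cluster answer $-2\epsilon$. Consider the reference run in which all answers are $-2\epsilon$. It makes at most $N/m$ queries and is independent of $\theta$ and of the attackers.

The real run agrees with the reference run until a clean cluster is queried inside a bump. Each reference query has this property with probability at most $4/(\Gamma\sqrt K)$. The reference output lies in a bump with probability $4/\sqrt K$. Therefore

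$$
\frac23\le\frac Nm\cdot\frac4{\Gamma\sqrt K}+\frac4{\sqrt K}.
$$

For $K\ge144$ this gives $N\ge m\Gamma\sqrt K/12$, which completes the proof of Theorem 4. ∎
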